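# THE STATISTICAL ACCURACY OF SAMPLED DUAL FUNCTIONS IN SPARSE INTERFERENCE NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies how many channel samples are needed to learn the Lagrangian dual function, or equivalently the ergodic rate region, of a network of $m$ wireless links. Sample-based allocation methods treat the uniform error of the sampled dual, called its statistical accuracy, as a known constant. We analyze its worst case over channel distributions when interference is treated as noise, signal-to-noise ratios and prices are bounded, error is measured per link, and each link conflicts with at most $d$ others. With $N$ independent samples the accuracy has order $\min\{1,\sqrt{k/N}\}$, where $k=1$ for $d=0$, $k=\log m$ for $d=1$, and $k=m$ for every $d\ge3$. No estimator does better. The last rate occurs on one fixed graph in which only the direct gains fade, in a correlated way. For $d=2$, the number of samples needed for a fixed accuracy is governed by the best constant-query locally decodable codes. The main tool is a constant-rate code in which each message bit has a linear-size proof that can be checked with constantly many queries.

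***Index Terms*—** resource allocation, statistical accuracy, interference networks, locally decodable codes

## 1. INTRODUCTION

Ergodic resource allocation problems are commonly solved in the dual domain, where a vector of prices determines the power used in each fading state [1]. When the fading distribution is unknown and drifts, Eisen, Gatsis, Pappas and Ribeiro [2, 3] replace the dual function at every epoch by an average over $N$ channel samples and track its minimizer with Newton steps. Their method is organized around the statistical accuracy $V_N$, a uniform bound on the error of this average. It sets both regularization weights, the stopping rule and the final guarantee. They quote the usual order $1/\sqrt N$ and take the constant to be available. We ask what it is in an interference network. In particular, if each link interferes with only a few others, does a larger network need more samples?

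General learning theory does not settle this. For arbitrary convex Lipschitz losses, uniform convergence depends on the dimension [4], and Feldman [5] used error-correcting codes to show that the dependence can be linear. His losses maximize over the words of a code and couple all coordinates at once, whereas the dual of a sparse network maximizes a sum of local rates. Briët, Dvir and Gopi [6] showed that, for functions on the Boolean cube whose derivatives have small Fourier $\ell_1$ norm, slow uniform convergence is equivalent to the existence of locally decodable codes (LDCs). That route cannot give a linear lower bound, since constant-query LDCs have vanishing rate [7].

We find four regimes. With no interference, the sample requirement is independent of the number $m$ of links. With one interferer per link it is logarithmic. With two it is governed by LDCs, so for a small fixed accuracy it is sublinear but exceeds every power of $\log m$. With three it is linear, as large as with unrestricted interference. The last result realizes the lower bound of [5], with only a constant-factor loss, on a fixed network of degree three.

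We reduce lower bounds to a coding problem in Section 2. Degree three calls for codes with locally checkable proofs, in the spirit of [8]. The general-purpose proof systems known to us have superlinear length [9–12] and would lose at least a logarithmic factor, so we construct a linear-size system for the one statement we need (Section 3). The accuracy bounds are proved in Section 4, and their consequences for allocation are given in Section 5.

## 2. STATISTICAL ACCURACY AS A CODING PROBLEM

Consider $m\ge2$ links with a matrix of nonnegative gains $\mathbf h=(h_{ij})$ and powers $\mathbf p\in[0,1]^m$. Link $i$ has rate

$$F_i(\mathbf h,\mathbf p):=\log_2\Big(1+\frac{h_{ii}p_i}{1+\sum_{j\ne i}h_{ij}p_j}\Big).\tag{1}$$

We maximize a continuous concave utility $C(\mathbf y)$ over $\mathbf y\in[0,1]^m$, subject to $\mathbf y\le\mathbb E\,\mathbf F(\mathbf h,\mathbf p(\mathbf h))$. As in [1], the policy sees the whole state. We allow time sharing. Define

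$$W(\boldsymbol\mu,\mathbf h):=\max_{\mathbf p}\boldsymbol\mu^T\mathbf F(\mathbf h,\mathbf p),\qquad u(\boldsymbol\mu):=\max_{\mathbf y}\,[C(\mathbf y)-\boldsymbol\mu^T\mathbf y].$$

The dual function per link, and its estimate from independent samples $\mathbf h^1,\dots,\mathbf h^N$ of the channel distribution $\mathcal H$, are

$$L(\boldsymbol\mu):=\frac{u(\boldsymbol\mu)+\mathbb E\,W(\boldsymbol\mu,\mathbf h)}{m},\qquad \hat L(\boldsymbol\mu):=\frac{u(\boldsymbol\mu)}m+\frac1{mN}\sum_{t=1}^NW(\boldsymbol\mu,\mathbf h^t).\tag{2}$$

The interference graph of a state joins distinct links $i,j$ when $h_{ij}+h_{ji}>0$. We make two assumptions.

**Assumption 1** *The direct gains satisfy $h_{ii}\le1$.*

**Assumption 2** *The interference graph of every state has maximum degree at most $d$.*

Gains within a state may be dependent, and the graph may vary with the state. By Assumption 1 rates lie in $[0,1]$, so $W$ is nondecreasing and 1-Lipschitz in each price.

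Let $\|\cdot\|$ denote the supremum norm over $\boldsymbol\mu\in[0,1]^m$. The worst-case statistical accuracy and its minimax counterpart are

$$V_N(m,d):=\sup_{\mathcal H}\mathbb E\|\hat L-L\|,\qquad V_N^*(m,d):=\inf_{\tilde L}\sup_{\mathcal H}\mathbb E\|\tilde L-L\|,\tag{3}$$

where $\mathcal H$ obeys both assumptions and $\tilde L$ is any estimator. Thus $V_N^*\le V_N\le1$.

**Remark 1** The utility cancels from $\hat L-L$, as would any deterministic constraint on $\mathbf y$. The difference is homogeneous in $\boldsymbol\mu$, so prices must be bounded for its supremum to be meaningful. The unit box contains a dual minimizer whenever marginal utilities are at most one. Since $\mathbb EW$ is the support function of the ergodic rate region, $\|\hat L-L\|$ is also the Hausdorff distance between the sampled and true regions in the norm $\|\cdot\|_1/m$.

Our lower bounds use *on–off states* on a graph. These have cross gain $6$ in both directions on each edge, no other cross gains, and $h_{ii}\in\{0,1\}$. The following is an exact form of the familiar relation between sum rates and independent sets [13].

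**Lemma 1** *For an on–off state and $\boldsymbol\mu\in\{0,1\}^m$, the value $W(\boldsymbol\mu,\mathbf h)$ is the largest size of an independent set of links with $\mu_i=h_{ii}=1$.*

**Proof:** All other links may be silenced and deleted. Full power on an independent set gives the lower bound.

For the converse, fix $\mathbf p$ and put $a_i=\log_2(1+p_i)\le\frac32p_i$ and $P_i=\sum_{j\sim i}p_j$. Give the links independent times, uniform on $[0,1/a_i]$ and infinite if $a_i=0$. Select a link if its time is at most one and precedes those of its neighbors. The selected set is independent, and contains $i$ with probability at least

$$a_i\int_0^1\big(1-\tfrac32P_it\big)_+\,dt\ \ge\ \frac{a_i}{1+3P_i}.$$

With $s=p_i/(1+6P_i)$ we have

$$\ln(1+p_i)-\ln(1+s)\ge(p_i-s)/2=3P_is\ge3P_i\ln(1+s).$$

Hence $F_i\le a_i/(1+3P_i)$, and the sum rate is at most the expected size of the selected set. ∎

We say that states $\mathbf h_1,\dots,\mathbf h_k$ are *shattered with gap $\gamma$* if there are prices $\boldsymbol\mu^\sigma\in[0,1]^m$, indexed by $\sigma\in\{0,1\}^k$, such that

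$$W(\boldsymbol\mu^\sigma,\mathbf h_l)-W(\boldsymbol\mu^{\sigma'},\mathbf h_l)\ge\gamma m\quad\text{whenever }\sigma_l=1,\ \sigma'_l=0.\tag{4}$$

The prices then encode a message, and the best weighted rate in state $l$ reveals its $l$th bit.

**Lemma 2** *If $k\ge1$ admissible states are shattered with gap $\gamma$, then $V_N^*=\Omega(\gamma\min\{1,\sqrt{k/N}\})$.*

**Proof:** Add a state $\mathbf h_0$ by setting all direct gains of $\mathbf h_1$ to zero. For distributions $P,Q$ on the $k+1$ states, let $\sigma_l=1$ exactly when $P_l>Q_l$. Then

$$(L_P-L_Q)(\boldsymbol\mu^\sigma)-(L_P-L_Q)(\boldsymbol\mu^{\mathbf 1-\sigma})\ge\gamma\sum_{l\ge1}|P_l-Q_l|\ge\frac\gamma2\|P-Q\|_1,$$

so $\|L_P-L_Q\|\ge\gamma\|P-Q\|_1/4$. Choosing the $L_Q$ nearest to $\tilde L$ therefore estimates $P$ with $\ell_1$ error at most $8\|\tilde L-L_P\|/\gamma$. The minimax expected $\ell_1$ error for distributions on $k+1$ points is $\Omega(\min\{1,\sqrt{k/N}\})$; see, e.g., [14]. ∎

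## 3. LINEAR SIZE VERIFICATION METHOD

The maximization over powers lets a network search for a proof that $\sigma_l=1$. A sparse network can check that proof only locally, and has room only for a proof of size $O(m)$. In this section we construct such proofs for $\Omega(m)$ message bits.

Distances between words are relative Hamming distances. A *verifier* $\Phi$ has Boolean inputs $x$, auxiliary Boolean variables, and a finite list of tests whose nonnegative weights sum to one. Each test applies a predicate to $\kappa$ variables, with repeats allowed. Write $\operatorname{rej}_\Phi(x)$ for the least violated weight over all auxiliary values. The verifier *accepts* $x$ if this is zero.

The *size* of a verifier is its number of inputs plus its number of tests. Its *layout* is everything except the predicates. We may identify variables or fix them to constants, and the resulting layout does not depend on the values of those constants.

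We use two published facts, the first of which fixes $\kappa$.

**(F1)** There are absolute constants $\kappa\ge3$ and $\rho_1>0$ such that every nonempty $A\subseteq\{0,1\}^n$ has a verifier, of some size, that accepts $A$ and satisfies $\operatorname{rej}(x)\ge\rho_1\operatorname{dist}(x,A)$ [9–11].

**(F2)** For an absolute $d_0\ge4$, there is a $d_0$-regular multigraph on any number of vertices whose nontrivial normalized eigenvalues have modulus at most $1/2$ [15]. In it, every set $S$ of at most half the vertices has at least $|S|$ outgoing edges.

In (F1), one layout can serve all $A\subseteq\{0,1\}^n$ at the cost of replacing $\rho_1$ by $\rho_1/4$. Indeed, name the sets by words $e_A$ of a common length $nt$ at pairwise distance at least $1/2$. Apply (F1) to the set of all words $(x,\dots,x,e_A)$ with $x\in A$ repeated $t$ times, and then fix $e_A$. For empty $A$, use false predicates.

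The next lemma adapts Dinur's amplification of assignment testers [11]; see also [16]. We need it for a general Lipschitz function in place of the distance to the accepted set, and with control of the layout, so we give the proof. The use of walks of random length follows [17].

**Lemma 3** *There are absolute constants $\rho_0\in(0,1]$ and $c_0$ with the following property. Let $\psi:\{0,1\}^n\to[0,1]$ be 1-Lipschitz. Let $\Phi$ have size $s$ and satisfy $\operatorname{rej}_\Phi\ge\rho\psi$, where $0<\rho\le1$. Then some verifier $\Phi'$ of size at most $(2/\rho)^{c_0}s$ accepts every input that $\Phi$ accepts and satisfies $\operatorname{rej}_{\Phi'}\ge\rho_0\psi$. Its layout depends only on $\rho$ and the layout of $\Phi$.*

**Proof:** It suffices to replace $\rho$ by $\min\{2\rho,\rho_0\}$ at a constant-factor cost in size, and repeat $\lceil\log_2(1/\rho)\rceil$ times.

*Step 1: a constraint graph.* Replace each test of weight $\omega$ by $\lceil s\omega\rceil$ copies, and add an always-true test on each input. These at most $2s$ tests are the vertices. A vertex has $\kappa$ slots, and a label assigns a bit to each slot. We add three kinds of edges:

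- a loop at each vertex, requiring its label to satisfy its predicate;
- for each variable, a graph from (F2) on its slots, requiring equal bits;
- a graph from (F2) on all vertices, with no requirement.

The result is regular of degree $D=(\kappa+1)d_0+1$. Its walk matrix $\mathbf T$ has nontrivial eigenvalues of modulus at most $\lambda=1-d_0/(2D)$.

Suppose a labeling violates a fraction $\epsilon$ of the directed edges. Assign each variable the majority bit of its slots, and call the resulting input $\tilde x$. Every test violated by this assignment has a violated loop or a minority slot. By expansion there are at most $2sD\epsilon$ such vertices. Therefore

$$\rho\psi(\tilde x)\le\operatorname{rej}_\Phi(\tilde x)\le2D\epsilon.\tag{5}$$

*Step 2: walks.* Fix an integer $t$. Each vertex now holds a table with an opinion on the label of every vertex within distance $t-1$. A *short walk* is a random walk whose length is uniform on $\{0,\dots,t-1\}$. Perform one of two checks with equal probability.

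The *path check* takes a stationary walk whose length is uniform on $\{1,\dots,2t-1\}$. Call a step eligible if fewer than $t$ steps precede it and fewer than $t$ follow it. For each eligible step $v\to v'$, check the edge using the first vertex's opinion of $v$ and the last vertex's opinion of $v'$.

The *input check* picks a uniform input $x_i$ and a uniform slot of that input. It takes a short walk from the slot's vertex and compares $x_i$ with the endpoint's opinion of the slot.

Given any tables, label each vertex by the most likely opinion of it at the end of a short walk from it. That opinion has probability at least $2^{-\kappa}$. Define $\epsilon$ and $\tilde x$ from this labeling. The input check fails with probability at least $2^{-\kappa-1}\operatorname{dist}(x,\tilde x)$.

In the path check, let $Z$ count eligible steps whose edge is violated by the labeling and whose two opinions agree with the labeling. Each pair of lengths in $\{0,\dots,t-1\}^2$ occurs before and after exactly one eligible step of exactly one total length. Given the edge, the two parts of the walk are independent. Hence

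$$\mathbb EZ\ge\frac{t^2}{2t-1}\,4^{-\kappa}\epsilon.$$

Let $\varphi(v)$ be the violated fraction of edges at $v$. Two steps $r\ge1$ apart are both violated with probability $\langle\varphi,\mathbf T^{r-1}\varphi\rangle\le\epsilon^2+\lambda^{r-1}\epsilon$, where the inner product is under the uniform measure. Thus

$$\mathbb EZ^2\le2t\epsilon+4t^2\epsilon^2+\frac{4t\epsilon}{1-\lambda}.$$

The path check fails with probability at least $(\mathbb EZ)^2/\mathbb EZ^2=\Omega(\min\{t\epsilon,1\})$, with a constant independent of $t$.

*Step 3: Boolean tests.* Pad the tables to a common length and store their Hadamard encodings as auxiliary blocks. Represent an input by repeating it to the same block length. Each check reads two blocks. Replace it by the common-layout version of (F1) for the encodings of the pairs it accepts. This preserves acceptance, gives size $O_t(s)$, and has the required dependence on the layout.

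Decode arbitrary auxiliary blocks to nearest codewords. If a check fails on the decoded tables, its two blocks are at distance at least $1/8$ from every accepted pair. For an absolute $\rho_0\in(0,1]$, the violated weight is therefore at least

$$\rho_0\big[\min\{t\epsilon,1\}+\operatorname{dist}(x,\tilde x)\big]\ \ge\ \rho_0\min\Big\{\frac{t\rho}{2D},1\Big\}\psi(x).$$

Here we used (5), $\psi\le1$, and $\psi(x)\le\psi(\tilde x)+\operatorname{dist}(x,\tilde x)$. Take $t=\lceil4D/\rho_0\rceil$. ∎

We next equip a standard expander code [18] with two verifiers.

**Lemma 4** *Let $0<\epsilon\le1$, let $b\ge1/\epsilon$ be an integer, and put $\delta=2^{-12}\epsilon^2$. There is a code of length $n=b+\lceil\epsilon b\rceil\le\min\{2,1+2\epsilon\}b$ whose first $b$ bits are the message, with the following verifiers.*

*(i) A parity verifier of size $9n$ accepts codewords. It has $\operatorname{rej}(y)\ge\tau/8$ if $y$ is at distance $\tau\le\delta$ from a codeword.*

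*(ii) For each $a\le b$, a reader of size $(2b)^{O(1)}$ accepts $(y,z)$ if $y$ is a codeword with $y_a=z$. It has $\operatorname{rej}(y,z)\ge\rho_0\delta/4$ if $y$ is within $\delta/2$ of a codeword whose $a$th bit is not $z$. The readers share a layout.*

**Proof:** Let each position pick eight of $r=\lceil\epsilon b\rceil\ge\epsilon n/2$ parity checks, independently and uniformly. For $t\le\delta n$, the probability that the picks of some $t$ positions include at least $3t$ repeats is at most

$$\binom nt2^{8t}\Big(\frac{8t}r\Big)^{3t}\le\big[e\,2^{20}(t/n)^2\epsilon^{-3}\big]^t\le(e/16)^t.$$

These bounds sum to less than one. Fix picks for which none of these events occurs. Any $t\le\delta n$ positions then pick at least $2t$ checks exactly once. In particular, the solution space $\Lambda$ has distance greater than $\delta$. It has dimension at least $b$, so after reordering coordinates every $b$-bit message extends to a word of $\Lambda$.

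For (i), compute each parity by a chain of three-bit tests on auxiliary partial sums. This gives $8n$ tests, which we weight equally. Each violated parity forces a violated test.

For (ii), let $A_a$ consist of the words $(y,z,\dots,z)$ of length $2n$ with $y\in\Lambda$ and $y_a=z$. Membership is checked by the parity tests, $n-1$ equalities, and one test on $(y_{a'},z)$ for each $a'\le b$ that is trivial unless $a'=a$. With equal weights, $\operatorname{rej}\ge\operatorname{dist}(\cdot,A_a)/(10n)$. Apply Lemma 3 and identify the last $n$ inputs. The inputs to be rejected in (ii) are at distance at least $\delta/4$ from $A_a$. ∎

Call this the *level-$j$ code* when $\epsilon=j^{-2}$, and put $\delta_j=2^{-12}j^{-4}$ and $\theta_j=\delta_j^2/16$. Algorithm 1 nests these codes. Recursion with error reduction is an idea of Spielman [19], and repeated high-rate products are used in [20]. The point here is that verifying one bit requires a recursive call on only one row. That row is short enough to pay for amplification at every level.

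> **Algorithm 1** Encoding $E_j$ and verifier $\Phi_{j,l}$
>
> 1: **Parameters:** Integers $B\ge2$, $J\ge1$ and $k_J\ge J^2$. For $j<J$, set $b_j=(j+1)^B$ and $k_j=b_jk_{j+1}$.
>
> 2: **Base:** $E_J$ is the level-$J$ code on $k_J$ bits, and $\Phi_{J,l}$ is its $l$th reader with $z=1$.
>
> 3: **Encoding for $j<J$:** Split the message into $b_j$ parts of $k_{j+1}$ bits. Encode each by $E_{j+1}$ to form the rows of an array.
>
> 4: Extend each row, and then each column, by the level-$j$ code.
>
> 5: **Verification for $j<J$:** Let $l$ be position $l'$ of part $a$. Introduce an auxiliary row $z$, and give weight $1/3$ to each of Steps 6–8.
>
> 6: On a uniform column $i$, run reader $a$ with claimed bit $z_i$.
>
> 7: Run the parity verifier on $z$.
>
> 8: Run $\Phi_{j+1,l'}$ on the message part of $z$.
>
> 9: Amplify the result by Lemma 3 with $\rho=\rho_0\theta_{j+1}/48$.

**Proposition 1** *There is an absolute $\gamma_0\in(0,1)$ such that, for every $k$, there are a map $E:\{0,1\}^k\to\{0,1\}^n$ with $k\le n=O(k)$ and verifiers $\Phi_1,\dots,\Phi_k$ of size $O(k)$, sharing one layout, for which:*

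*(i) if $\sigma_l=1$, then $\Phi_l$ accepts $E(\sigma)$;*

*(ii) if $\sigma_l=0$, then $\operatorname{rej}_{\Phi_l}(x)\ge\gamma_0$ for every $x$ within $\gamma_0$ of $E(\sigma)$.*

**Proof:** Rows and columns at level $j$ have at least $j^2$ entries, so Lemma 4 applies. The length of $E_j$ is at most $k_j\prod_{i\ge1}(1+2i^{-2})^2=O(k_j)$. Acceptance and the common layout follow by induction, taking $z$ to be the true row.

We show by downward induction that, if $\sigma_l=0$,

$$\operatorname{dist}(x,E_j(\sigma))\le\theta_j\quad\Longrightarrow\quad\operatorname{rej}_{\Phi_{j,l}}(x)\ge\rho_0\theta_j.\tag{6}$$

For $j=J$ this follows from Lemma 4(ii). For $j<J$, put $\eta=\rho_0\theta_{j+1}/16$. Let $x$ be within $2\theta_j$ of $E_j(\sigma)$, and let $z^*$ be row $a$ of that codeword. Suppose some auxiliary values make each of Steps 6–8, taken alone, violate weight less than $\eta$.

At most a fraction $\delta_j/4$ of the columns have error greater than $\delta_j/2$. Step 6 therefore gives

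$$\operatorname{dist}(z,z^*)\le\frac{\delta_j}4+\frac{4\eta}{\rho_0\delta_j}\le\delta_j.$$

Step 7 improves this to $\operatorname{dist}(z,z^*)\le8\eta\le\theta_{j+1}/2$. The message part occupies at least half the row, so it is within $\theta_{j+1}$ of its true value. By induction, Step 8 violates weight at least $\rho_0\theta_{j+1}>\eta$, a contradiction.

Before Step 9 we thus have $\operatorname{rej}\ge(\eta/3)\psi$, where

$$\psi(x):=\Big(2\theta_j-\min_{\sigma:\,\sigma_l=0}\operatorname{dist}(x,E_j(\sigma))\Big)_+.$$

This function is 1-Lipschitz, so Lemma 3 gives (6). Take $\gamma_0=\rho_0\theta_1$.

It remains to bound the size. Step 9 multiplies it by at most $(j+1)^\alpha$, for a positive integer $\alpha$ that does not depend on $B$. Set $B=\alpha+1$. Let $J$ be largest with $J^2(J!)^B\le k$, and put $k_J=\lceil k/(J!)^B\rceil$. Then $J^2\le k_J\le(J+1)^{B+2}$ and $k\le k_1\le2k$. Pad the message with zeros.

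The sizes $s_j$ satisfy

$$s_J\le(J+1)^{O(1)},\qquad s_j\le(j+1)^\alpha\big[s_{j+1}+(j+1)^{O(1)}k_j\big].$$

Since $k_j=k_1/(j!)^B$, unrolling gives

$$s_1\le\sum_{j\le J}(j!)^\alpha(j+1)^{O(1)}k_j\le k_1\sum_{j\ge1}\frac{(j+1)^{O(1)}}{j!}=O(k).\qquad∎$$

## 4. ACCURACY ANALYSIS

We first turn Proposition 1 into a network. The reductions are exact versions of classical ones [21, 22]. Indexing states by message bits, and placing a floor under the loss, both follow [5].

**Lemma 5** *For every sufficiently large $m$ there are a graph of maximum degree three, $k=\Omega(m)$ on–off states on it, binary prices $\boldsymbol\mu^\sigma\ge\bar{\boldsymbol\mu}$, and numbers $w$ and $g=\Omega(m)$ such that, for all $\sigma$ and $l$,*

$$W(\boldsymbol\mu^\sigma,\mathbf h_l)=w+g\sigma_l,\qquad W(\bar{\boldsymbol\mu},\mathbf h_l)=w.\tag{7}$$

**Proof:** Take the verifiers of Proposition 1, of size $s\ge n$. Put $g=\lceil\gamma_0n\rceil$ and introduce a Boolean variable $\tau$. Form three groups of unweighted tests:

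1. For each test of $\Phi_l$ of weight $\omega$, take $\lceil s\omega\rceil$ copies of "$\tau=0$ or the test holds." Let $s'$ be their total number.
2. For each $i\le n$, take "$\tau=1$ and $x_i=E(\sigma)_i$."
3. Take $n-g$ copies of "$\tau=0$."

Setting $\tau=0$ satisfies exactly $s'+n-g$ tests. Setting $\tau=1$ satisfies at most $s'+n$, which is attained if $\sigma_l=1$. If $\sigma_l=0$, Proposition 1(ii) forces at least $g$ failures in the first two groups. The optimum is therefore $s'+n-g+g\sigma_l$. If the second group is replaced by false predicates, the optimum is $s'+n-g$.

We now apply three transformations. Each multiplies the size by a constant and shifts the optimum by an amount independent of the predicates.

First, give each test its own copy of each of its variables. Join the copies of a variable by equality tests along a graph from (F2), omitting loops. Changing the minority copies to the majority repairs at least as many equalities as it breaks other tests. Some optimum thus satisfies every equality, and each variable now occurs a bounded number of times.

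Second, create a vertex for each test and each assignment to its variables. Join vertices that disagree on a variable. Call a vertex *on* if its assignment satisfies its test. The largest independent set of on vertices has size equal to the optimum. The graph has degree at most an absolute constant $D'$ and does not depend on the predicates.

Third, replace each vertex by a path of $2D'-1$ links, attaching its edges to distinct odd positions. The maximum degree is now three. Disable the first link of the path if the vertex is off. An independent set can always use the $D'-1$ even positions. It can use $D'$ links only by taking all the odd positions. The paths on which it does so correspond to an independent set of on vertices, and every such set can be realized. Hence the optimum increases by $D'-1$ per vertex.

For the second group of tests, disable links by setting their price to zero. For all other tests, use a zero direct gain. Set the remaining prices and direct gains to one. Prices then depend only on $\sigma$, and gains only on $l$. Let $\bar{\boldsymbol\mu}$ correspond to false predicates in the second group. Lemma 1 gives (7).

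The network has $O(k)$ links and $g\ge\gamma_0k$. Choose $k$ proportional to $m$ and pad with isolated links of zero gain. ∎

The next lemma supplies the upper bounds.

**Lemma 6** *For every $d$, $V_N(m,d)=O(\sqrt{m/N})$. Moreover, $V_N(m,0)=O(1/\sqrt N)$ and $V_N(m,1)=O(\sqrt{(\log m)/N})$.*

**Proof:** The first bound is standard chaining. Let $X=\hat L-L$, let $\pi_j$ round prices down to multiples of $2^{-j}$, and put $\pi_{-1}=0$. There are at most $(2^j+1)^m$ increments $X(\pi_j\boldsymbol\mu)-X(\pi_{j-1}\boldsymbol\mu)$. Each is a centered average of independent variables with range $[0,2^{-j}]$. By Hoeffding's lemma, for $J\ge-1$,

$$\mathbb E\|X-X\circ\pi_J\|\le\sum_{j>J}2^{-j}\sqrt{\frac{\ln(2(2^j+1)^m)}{2N}}=O\Big(2^{-J}\sqrt{\frac{(J+2)m}N}\Big).\tag{8}$$

Take $J=-1$ and use $X(\mathbf 0)=0$.

For $d=0$ we have $W=\sum_i\mu_i\log_2(1+h_{ii})$. Each coefficient is estimated with expected error at most $1/(2\sqrt N)$.

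For $d=1$, choose $R=2^J\in[m,2m)$. By (8), restricting prices to multiples of $1/R$ costs $O(1/\sqrt N)$. An interfering pair contributes a sublinear function $f(a,b)$ of its two prices.

For $0\le a<a'$ and $0\le b<b'$, the numbers

$$\xi=\frac{a(b'-b)}{a'b'-ab},\qquad\zeta=\frac{b(a'-a)}{a'b'-ab}$$

lie in $[0,1]$. They satisfy $(a,b)=\xi(a',b)+\zeta(a,b')$ and $(a',b')=(1-\xi)(a',b)+(1-\zeta)(a,b')$. Sublinearity gives $f(a,b)+f(a',b')\le f(a',b)+f(a,b')$. Writing $f_{s,t}=f(s/R,t/R)$, the $R\times R$ matrix with entries

$$R\,(f_{s-1,t}+f_{s,t-1}-f_{s,t}-f_{s-1,t-1})$$

is therefore nonnegative. Its row and column sums telescope to at most one, because $f$ is nondecreasing and 1-Lipschitz in each argument.

Place these matrices and their transposes in the blocks, indexed by the interfering pairs, of a symmetric $mR\times mR$ matrix $\mathbf M(\mathbf h)$. Its operator norm is at most one. Let $\boldsymbol\phi$ have entries $\phi_{i,s}=R^{-1/2}\mathbf 1\{s\le R\mu_i\}$, so that $\|\boldsymbol\phi\|_2^2\le m$. On the grid, telescoping gives

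$$W(\boldsymbol\mu,\mathbf h)=\sum_i\mu_i\log_2(1+h_{ii})-\tfrac12\boldsymbol\phi^T\mathbf M(\mathbf h)\boldsymbol\phi.$$

The linear term is handled as for $d=0$. A sum of $N$ symmetric contractions of dimension $mR$ with independent uniform signs has expected norm at most $\sqrt{2N\ln(2mR)}$ [23]. By symmetrization, the quadratic term contributes at most $\sqrt{2\ln(2mR)/N}$. ∎

These lemmas give the main theorem.

**Theorem 1** *Consider the rates in (1) under Assumptions 1–2. For all $m\ge2$ and $N\ge1$, both $V_N(m,d)$ and $V_N^*(m,d)$ are within absolute constant factors of*

$$\begin{cases}1/\sqrt N,&d=0,\\ \min\{1,\sqrt{(\log m)/N}\},&d=1,\\ \min\{1,\sqrt{m/N}\},&d\ge3.\end{cases}\tag{9}$$

*For $d\ge3$, the lower bound holds even for distributions over on–off states on one known graph of maximum degree at most three.*

**Proof:** Lemma 6 gives the upper bounds. For the lower bounds we apply Lemma 2.

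For $d=0$, the state with unit direct gains is shattered with gap one by the prices $\mathbf 0$ and $\mathbf 1$. This also covers bounded $m$ in the other cases. For $d\ge3$ and large $m$, use Lemma 5.

For $d=1$, put $k=\lfloor\log_2m\rfloor$, index $2^k$ links by $v\in\mathbb F_2^k$, and disable the rest. State $l$ pairs $v$ with $v+e_l$ and gives these links unit direct gains. Set $\mu^\sigma_v=\langle\sigma,v\rangle\bmod2$. By Lemma 1, $W=2^{k-1}$ if $\sigma_l=1$ and $W\le2^{k-2}$ otherwise. The gap is at least $1/8$. ∎

It remains to treat $d=2$. For an integer $q\ge4$, call $E:\{0,1\}^k\to\{0,1\}^n$ a *$q$-LDC* if each bit $\sigma_l$ has a randomized decoder that makes at most $q$ nonadaptive queries and is correct with probability at least $1/2+1/q$ on every word within $1/q$ of $E(\sigma)$. Let $K_q(n)$ be the largest message length of such a code of length at most $n$, and zero if there is none. It is nondecreasing in $q$ and $n$. The proof below adapts the two reductions of [6] to networks of paths and cycles.

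**Theorem 2** *Consider the rates in (1) under Assumptions 1–2 with $d=2$.*

*(i) For every $q\ge4$ there is $c_q>0$ such that $V_N^*(m,2)\ge c_q\min\{1,\sqrt{K_q(c_qm)/N}\}$ for all $m,N$.*

*(ii) For every $\varepsilon\in(0,1)$ there is $q$ such that $V_N(m,2)\le\varepsilon$ whenever $N\ge qK_q(qm)$.*

**Proof:** (i) Take a $q$-LDC of length $n$ and fix $l$. Its decoder is a distribution over Boolean functions of at most $q$ positions. Draw $Tn$ of these functions, where $T=8q^2$. On a fixed word, their average differs from its mean by more than $1/(2q)$ with probability at most $2e^{-4n}$. Some draw is therefore this accurate on all $2^n$ words.

At most $n/q$ positions are read by more than $q^2T$ of the functions. Fix those positions to zero, which is an allowed corruption. The sum $S_l$ of the resulting functions satisfies

$$S_l(E(\sigma))-S_l(E(\sigma'))\ge Tn/q\quad\text{if }\sigma_l=1,\ \sigma'_l=0.$$

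Each nonconstant function is a sum of at most $2^q$ conjunctions of at most $q$ literals. Represent a conjunction of $j$ literals by a path of $2j-1$ links. Its odd positions have the literals as prices, and its even positions have price one. By Lemma 1, its value is $j-1$ plus the value of the conjunction.

Provide $2^qq^2T$ links for each of the $2n$ literals, priced by that literal's value at $E(\sigma)$. Provide another $2^qqTn$ links of price one. These suffice to form all the paths for $S_l$ disjointly. Let state $l$ form these paths and give unused links zero direct gain. Then $W=S_l(E(\sigma))$ plus a number independent of $\sigma$.

This network has $C_qn$ links, for a constant $C_q$. If $C_qn\le m$, disjoint copies fill at least half of the $m$ links and give gap at least $T/(2qC_q)$. Apply Lemma 2.

(ii) Suppose $k$ states are shattered with gap $\gamma$. Choose thresholds $\tau_l\in[0,1]$ that separate the two classes of values of $W/m$ with margin $\gamma/2$. Let $R=2^r$ be the least power of two with $R\ge8/\gamma$. Round each entry of $\boldsymbol\mu^\sigma$ down to $\{0,1/R,\dots,1-1/R\}$ and write it in binary. This encodes $\sigma$ in $rm$ bits.

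In state $l$, delete every $R$th link along each path or cycle. At most $m/R$ links are deleted, and the remaining components have fewer than $2R$ links. Let $\tilde W_l$ be the sum of their optimal weighted rates at the encoded prices. Then $|\tilde W_l-W|/m\le2/R\le\gamma/4$.

With probability $1/2$, the decoder outputs a bit of mean $1-\tau_l$. Otherwise it picks a uniform link and outputs zero if that link was deleted. If it was not, the decoder reads the prices of its component and outputs a bit whose mean is that component's optimal weighted rate per link. The output has mean

$$\tfrac12+\tfrac12\big(\tilde W_l/m-\tau_l\big),$$

so its advantage is at least $\gamma/8\ge1/R$.

Put $q=2Rr$. Corrupting a fraction $1/q$ of the bits changes at most $m/(2R)$ prices, and so reduces the advantage by at most $1/(4R)$. We have a $q$-LDC, and hence $k\le K_q(qm)$.

Mendelson and Vershynin [24] show that, for an absolute $c>0$, a class of $[0,1]$-valued functions shattering at most $k$ points with gap $ct$ has $L_2$ covering number at most $(2/t)^{O(k)}$ at radius $t$, under every probability measure. Apply this to $W/m$ with $t=\varepsilon/4$ and $\gamma=ct$. Symmetrization and Hoeffding's lemma give

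$$V_N(m,2)\le\frac\varepsilon2+O\Big(\sqrt{\frac{1+K_q(qm)\ln(8/\varepsilon)}N}\Big).$$

Since $K_q(qm)\ge1$, enlarging $q$ as a function of $\varepsilon$ proves (ii). ∎

There are binary constant-query LDCs of length $\exp(k^{o(1)})$ [25], while $K_q(n)=O_q(n^{1-1/q})$ [7]. For every sufficiently small fixed accuracy, the sample requirement at $d=2$ therefore lies between $(\log m)^{\omega(1)}$ and $O(m^{1-c})$, where $c>0$ depends on the accuracy. It is $m^{\Omega(1)}$ at some fixed accuracy if and only if constant-query LDCs of polynomial length exist.

## 5. CONSEQUENCES FOR RESOURCE ALLOCATION

Statistical accuracy is used in [2] to infer that a good point of the sampled dual is a good point of the true dual. On the network of Lemma 5, this inference itself needs linearly many samples.

**Proposition 2** *There is an absolute $c>0$ such that, for all large $m$, some distribution of on–off states on a fixed graph of maximum degree three and some linear utility have the following property. For every sample of size $N\le cm$, some exact minimizer $\hat{\boldsymbol\mu}$ of $\hat L$ satisfies $L(\hat{\boldsymbol\mu})-\min L\ge c$.*

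**Proof:** Let $\mathcal H$ be uniform on the states of Lemma 5 and let $C(\mathbf y)=\bar{\boldsymbol\mu}^T\mathbf y$. Then $u(\boldsymbol\mu)=\sum_i(\bar\mu_i-\mu_i)_+$. Monotonicity and the Lipschitz property of $W$ give

$$u(\boldsymbol\mu)+W(\boldsymbol\mu,\mathbf h_l)\ge W(\bar{\boldsymbol\mu},\mathbf h_l)=w,$$

so both $L$ and $\hat L$ have minimum $w/m$. Suppose $N\le k/2$, and let $\sigma$ indicate the unobserved states. Since $u(\boldsymbol\mu^\sigma)=0$, equation (7) gives $\hat L(\boldsymbol\mu^\sigma)=w/m$ and $L(\boldsymbol\mu^\sigma)\ge(w+g/2)/m$. ∎

This does not say that every method fails on a given utility. The losses in (2) are $m^{-1/2}$-Lipschitz in the Euclidean norm on a box of diameter $\sqrt m$. Averaged stochastic subgradient descent therefore has expected dual error $O(1/\sqrt N)$ on that box [4]. With three interferers, a guarantee expressed through $V_N$ can be weaker than this by a factor of order $\sqrt m$.

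The last proposition identifies two kinds of structure that remove the dependence on $m$.

**Proposition 3** *Suppose Assumption 1 holds.*

*(i) If the rows of $\mathbf h$ are independent, then $\mathbb E\|\hat L-L\|=O(\sqrt{\ln(N+1)/N})$.*

*(ii) If all interference graphs lie in one fixed graph that splits into components of at most $R$ links after deleting at most $\eta m$ links, then $\mathbb E\|\hat L-L\|\le\eta+O(\sqrt{R/N})$.*

**Proof:** In (i), each of the $mN$ sampled rows affects one rate and changes $\hat L(\boldsymbol\mu)$ by at most $1/(mN)$. Apply the bounded differences inequality on the $(N+1)^m$ prices whose entries are multiples of $1/N$. Rounding costs at most $1/N$.

In (ii), deletion lowers $W/m$ by a number in $[0,\eta]$. Apply (8) with $J=-1$ to each remaining component, and weight the errors by the component sizes divided by $m$. ∎

On a fixed graph of degree at most two, deleting every $\lceil N^{1/3}\rceil$th link gives accuracy $O(N^{-1/3})$ regardless of $m$. The growth with $m$ at $d=1,2$ thus requires a changing topology. Three is the first degree at which a fixed topology suffices.

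## 6. CONCLUSION

We determined, up to constant factors, the worst-case statistical accuracy of the sampled dual in the interference model (1) for every degree other than two, and showed that no estimator improves on it. Three interferers per link already force a sample size linear in the network size. For degree two we proved an equivalence with constant-query locally decodable codes, whose optimal length we do not determine. The constants in the degree-three construction are very small, and its fading is strongly correlated. It shows that sparsity alone cannot justify a value of $V_N$ independent of the network size, whereas independence across receivers or a fixed, easily partitioned topology can.
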